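# Multi-Armed Bandits with Combinatorial Strategies Need Nearly Linear Storage or Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much a learner must remember in a multi-armed bandit problem with combinatorial strategies. There are $K$ arms. In each round the learner selects a feasible set of $N$ arms and earns the sum of their rewards. The standard policies store one entry per arm, although polylogarithmic storage is known to suffice when $N=1$. We prove that the table cannot be avoided under arbitrary constraints. For each fixed $\eta\in(0,1/2]$ there is a strategy set on which every policy with $K^{1-\eta}$ bits suffers linear regret for $e^{\Omega(N)}$ rounds against an oblivious adversary. This holds even with full information and unlimited computation. Consequently, a regret bound of the form $\mathrm{poly}(K)\,n^{1-\delta}$ requires $K/\mathrm{polylog}\,K$ bits, even when a strategy can be written in $\mathrm{polylog}\,K$ bits. We obtain a similar bound for channel access on explicit conflict graphs. For stochastic rewards, we show that policies which reach the constraints through an optimization oracle need $\Omega(K)$ bits or exponentially many oracle calls to earn any constant fraction of the optimum.

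## 1. Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses among options with unknown rewards and learns from what it observes. In the combinatorial version an option, called a strategy, is a set of at most $N$ out of $K$ arms that satisfies given constraints. Its reward is the sum of the rewards of its arms. Advertisement layouts and interference-free transmission schedules are typical strategies. There can be exponentially many of them, so a policy that treats each as a separate arm learns exponentially slowly.

Li, Tang and Zhou (2013) sought policies that avoid this under arbitrary constraints, with distribution-free regret and little storage. Their policy DFL keeps $O(K)$ numbers, and they left storage-efficient learning with adversarial rewards as future work. The regret question has since been answered: the minimax order over $n$ rounds is $\sqrt{KNn}$. But every general policy we know with such a guarantee still keeps a table with one entry per arm.

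There is reason to hope for less. A strategy takes only $N\log_2K$ bits to write down. For $N=1$, Peng and Rubinstein (2023) obtain square-root regret with polylogarithmic storage, and they propose structured sets of experts as a direction for further study.

We show that for combinatorial strategies the table is essentially necessary.

* **Adversarial rewards (Theorem 4).** There are strategy sets on which $K^{1-\eta}$ bits force linear regret for $\exp(\Omega(\eta^2N))$ rounds. For fixed $\eta$ this is a power of the number of strategies. The bound is unconditional. The policy may know the constraints, see all $K$ rewards, and compute without limit.
* **Stochastic rewards (Theorem 7).** A policy with $M\ll K$ bits that reaches the constraints through an optimization oracle needs $(K/M)^{\Omega(N)}$ calls to earn any fixed fraction of the optimum.
* **Explicit constraints (Theorem 8).** An exponential lower bound also holds for the independent sets of graphs constructible in polynomial time.

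The first result is the main one. Its difficulty is that a policy with little storage can simply observe the arms again, and the horizon is far longer than $K$. We therefore let the rewards fluctuate on many time scales. On each scale the policy gets only a few independent looks at the underlying rewards. A switching argument then shows that any strategy which the policy can single out is very likely to contain many arms with zero reward.

Section 2 reviews related work, Section 3 gives two examples, and Section 4 defines the model. Sections 5 and 6 contain the adversarial and stochastic bounds. Section 7 returns to the examples, and Section 8 discusses limitations. The proofs are in the Appendix.

## 2. Related Work

For stochastic rewards and arbitrary constraints, Gai et al. (2012), Chen et al. (2013) and Li et al. (2013) maximize a sum of per-arm indices. Kveton et al. (2015) prove regret $O(\sqrt{KNn\log n})$ for such a policy, together with a lower bound of $\Omega(\sqrt{KNn})$. For adversarial rewards, Audibert et al. (2014) attain $O(\sqrt{KNn})$. All these policies store $\Theta(K)$ numbers.

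For single play, much less is enough. Liau et al. (2018) use a constant number of words for stochastic bandits. For experts with an oblivious adversary, Peng and Zhang (2023) obtained sublinear regret in sublinear space, and Peng and Rubinstein (2023) obtained a nearly optimal trade-off. Brukhim et al. (2026) give sublinear regret for adversarial bandits with polylogarithmic storage.

The closest lower bound in our model is that of Srinivas et al. (2022). It gives regret of order $\sqrt{Kn/M}$ for $K$ experts, which stops being linear after about $K/M$ rounds. The other lower bounds of Peng and Zhang and of Peng and Rubinstein need an adversary that reacts to the learner.

Exponential time-storage trade-offs in learning begin with the theorem of Raz (2018) on parities. The version for sparse parities (Kol et al. 2017) is closest in form to ours, since it also concerns small subsets of $K$ coordinates. Those proofs use the orthogonality of different hypotheses. That property is unavailable here, because the rewards of all strategies are linear functions of the same $K$ variables.

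We borrow several ideas. Nested periods appear in the memory lower bounds of Blanchard (2024) for convex feasibility, and noise on a tree of time scales appears in selective prediction (Qiao and Valiant 2019). Lemma 9 adapts the entropic proof of Chang's inequality (Impagliazzo et al. 2014). The view of a short message as testing a few coordinates comes from lifting theorems (Göös et al. 2017), though we use no such theorem. Section 6 is in the spirit of Nisan and Zuckerman (1996). Section 7 uses extractors as samplers (Zuckerman 1997) and the consistency graph of Feige et al. (1996).

## 3. Some Motivating Examples

### 3.1 Online advertisement placement

A page has $N$ slots, each with $Q$ candidate advertisements. An arm is a pair consisting of a slot and an advertisement. Contracts and compatibility rules determine which layouts are allowed. A site that personalizes its pages keeps a separate learner for every user. It would prefer to store a few promising layouts per user rather than $NQ$ counters.

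### 3.2 Dynamic channel access in multi-hop networks

Transmitters share a channel, and a conflict graph records which pairs interfere. An arm is a transmitter, and a strategy is an independent set. When only a few transmitters can be active together, a schedule is much shorter than a table of all link qualities. One would like the scheduler's storage to scale with the schedule.

## 4. Problem Formulation

Let $F$ be a family of subsets of $\{1,\dots,K\}$, each of size at most $N$. An oblivious adversary fixes reward vectors $\xi(1),\dots,\xi(n)$ in advance. Our lower bounds use only rewards in $\{0,1\}$.

An **$M$-bit policy** has a state $Z_t\in\{0,1\}^M$, with $Z_1$ fixed, and a random tape $\omega$ independent of the rewards. In round $t$ it plays and updates by

$$S_t=\mathrm{play}_t(Z_t,\omega)\in F,\qquad Z_{t+1}=\mathrm{update}_t(Z_t,\xi(t),\omega).$$

These functions are arbitrary and may depend on $F$ and $n$. The clock, the tape and the working space within a round are free. The update sees the whole reward vector, so our lower bounds also cover semi-bandit and bandit feedback. The regret is

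$$\mathfrak R(n)=\max_{S\in F}\sum_{t=1}^n\sum_{i\in S}\xi_i(t)-\mathbf E\sum_{t=1}^n\sum_{i\in S_t}\xi_i(t).$$

For $\beta\ge1$, the $\beta$-regret $\mathfrak R_\beta(n)$ is defined in the same way with the first term divided by $\beta$. We write $\sup\mathfrak R(n)$ for the worst case over reward sequences. The **loss** of a strategy in a round is the number of its arms with reward zero.

| Symbol | Meaning |
|---|---|
| $K,\ N,\ F$ | number of arms, strategy size, strategy set |
| $M,\ n$ | bits of storage, horizon |
| $r,\ L$ | branching and depth of the time tree |
| $s$ | density of zeros at the root |
| $q,\ \varepsilon$ | noise rates $1/(2L)$ and $1/(10NL)$ |
| $d$ | $\lceil5\log_2K\rceil$ |

## 5. Storage Needed for Distribution-Free Learning

### 5.1 Naive method

One can save storage by treating each strategy as an expert.

**Theorem 1** (Peng and Rubinstein 2023, Theorem 1.1). *For $X$ experts with rewards in $[0,1]$, full information and an oblivious adversary, there is a policy that uses $\mathrm{polylog}(Xn)$ space and has regret $\widetilde O(\sqrt{Xn})$ with high probability.*

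With $X=|F|$, this policy uses $\mathrm{poly}(\log|F|,\log n)$ bits, but its guarantee becomes useful only after about $|F|$ rounds.

At the other extreme, exponential weights over $F$ needs only the $K$ cumulative rewards. For binary rewards these take $K\lceil\log_2(n+1)\rceil$ bits. Its regret is at most $N\sqrt{(n/2)\ln|F|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). If $|F|\le e^N$, then $O(K\log N)$ bits bring the average regret below one in $N^3$ rounds. We show that no policy has both advantages.

### 5.2 The lower bound

Take a complete $r$-ary tree of depth $L$ whose leaves, from left to right, are the rounds. Attach a vector $X_v\in\{0,1\}^K$ to each node as follows, making all random choices independently.

1. At the root, each entry is $0$ with probability $s$.
2. At any other node $v$, copy the parent's vector and change each $0$ to $1$ with probability $q=1/(2L)$. Call the result $Y_v$.
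3. Obtain $X_v$ from $Y_v$ by changing each $1$ to $0$ with probability $\varepsilon=1/(10NL)$.

The reward vector $\xi(t)$ is the vector $X_v$ at leaf $t$. A strategy with no zeros at the root is nearly perfect throughout. At every level, step 2 creates many more strategies that are nearly perfect for a while. Step 3 smooths the policy's behavior, so that its state can be sensitive to only a few arms.

**Lemma 2.** *Let all members of $F$ have exactly $N$ arms. Let $r\ge2$ and $L,w\ge1$ be integers, let $0<s\le1/200$, and suppose that $b:=(M+N)r^3N^5\le K$. Assume:*

* *(A1) $|F|\le e^{N/4}$, $(2d+1)w\le N/8$ and $sN\ge128\,dL$.*
* *(A2) For every set $B$ of at most $b$ arms, at most $K^2$ members of $F$ have more than $w$ arms in $B$.*
* *(A3) With probability at least $1/2$, some member of $F$ has no zeros at the root.*

*Condition the reward process on the event in (A3). Then:*

1. *Some strategy, determined by the root, has expected loss at most $1/10$ in every round.*
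2. *For every $M$-bit policy and every $t\le r^L$, the loss of $S_t$ exceeds $d$ with probability at least $1-10/K$.*

*Proof:* See Appendix A.1.

**Lemma 3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1/2$ and $C\eta^{-1}\ln K\le N\le K^{\eta/20}$. Then the assumptions of Lemma 2 can be met with $M=\lfloor K^{1-\eta}\rfloor$, $|F|\le e^{\eta N}$ and $r^L\ge\exp(c\eta^2N)$.*

*Proof:* See Appendix A.2.

Lemmas 2 and 3 give the main theorem.

**Theorem 4.** *Let $0<\eta\le1/2$ and $C\eta^{-1}\ln K\le N\le K^{\eta/20}$. There is a family $F$ of at most $e^{\eta N}$ strategies of size $N$ such that every policy with at most $K^{1-\eta}$ bits satisfies*

$$\sup\mathfrak R(n)\ \ge\ n\log_2K\qquad\text{for every } n\le\exp(c\eta^2N).$$

*Proof:* Use the first $n$ rounds of the conditioned process. The regret, averaged over this process, is at least $n\,[d(1-10/K)-1/10]\ge n\log_2K$. Some fixed sequence does at least as badly as the average. ∎

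For fixed $\eta$, linear regret thus lasts $|F|^{\Omega(1)}$ rounds. Theorem 1 shows that this is optimal up to the constant in the exponent, whenever the storage suffices to run the naive method. The constants in Theorem 4 are absolute, so $\eta$ may also tend to zero.

**Corollary 5.** *Let $K$ be large and $N=\lceil\ln^3K\rceil$. For some $F$, every policy with at most $K/N^{20}$ bits has $\sup\mathfrak R(n)\ge n$ for all $n\le K^{\ln\ln K}$. Hence, for any fixed $\delta>0$, a regret guarantee of $K^{O(1)}n^{1-\delta}$ requires $K/\mathrm{polylog}\,K$ bits.*

*Proof:* Take $\eta=20\ln N/\ln K$. Then $K^\eta=N^{20}$ and $\eta^2N\ge400(\ln N)^2\ln K$. ∎

## 6. Storage Needed for $\beta$-Approximation with Stochastic Rewards

DFL and the other index policies of Section 2 use $F$ only by calling a solver. For such policies we prove a linear storage bound in the original stochastic model.

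A **black-box policy** is not given $F$. In each step it computes a weight vector in $[0,1]^K$ from its $M$-bit state, the step number and its tape. An oracle returns a member of $F$ of maximum weight, breaking ties by a fixed order. The policy may play this strategy and observe the rewards, and it then updates its state. The weight vector is not charged to its storage. In our instances all strategies have size $N$, so the policy can replay a stored strategy by submitting its indicator vector.

**Lemma 6.** *For each $\beta\ge1$ there is $c_\beta>0$ with the following property. If $N\log_2K\le M\le c_\beta K$, there are a random set $A$ of arms and a random family $F$ of $N$-sets such that the following holds for every $M$-bit black-box policy facing the constant rewards $\mathbf 1_A$. With probability at least $1-1/(4\beta)$, some member of $F$ lies inside $A$, yet each of the first $(K/M)^{c_\beta N}$ oracle answers has fewer than $N/(2\beta)$ arms in $A$.*

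*Proof:* See Appendix A.3.

**Theorem 7.** *Let $\beta\ge1$ and $N\log_2K\le M\le c_\beta K$. Suppose an $M$-bit black-box policy makes at most $(K/M)^{c_\beta N}$ oracle calls in $n$ rounds. Then there is an instance with i.i.d., indeed constant, rewards on which*

$$\mathfrak R_\beta(n)\ge\frac{nN}{4\beta}.$$

*Proof:* Condition on $F$ having a member inside $A$. The optimum is then $N$ per round. The event of Lemma 6 still has probability at least $1-1/(4\beta)$, so the policy earns at most $N/(2\beta)+N/(4\beta)$ per round in expectation. Averaging gives a fixed instance. ∎

An exact oracle is also a $\beta$-approximation oracle. So when $N/\log K\to\infty$, the storage of the index policies is optimal up to word length among black-box policies that learn with polynomially many calls.

## 7. The Examples Revisited

### 7.1 Online advertisement placement

If every layout is allowed, the problem splits into $N$ single-play problems. Under full information, Theorem 1 then needs only polylogarithmic storage per slot.

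The family constructed for Theorem 4 takes one arm from each of $N$ groups, so it is a set of allowed layouts. Constraints across slots can therefore raise the storage needed for fast learning from about $N$ to about $NQ$, even though they reduce the number of strategies.

### 7.2 Dynamic channel access in multi-hop networks

The family in Theorem 4 is chosen at random. The next result shows that explicit pairwise conflicts are enough.

**Theorem 8.** *For each $\eta\in(0,1/2)$ there are $c_\eta>0$ and an infinite sequence of graphs, constructible in polynomial time, with the following properties. A graph in the sequence with $K$ vertices has no independent set larger than $K^\eta$. When the strategies are its independent sets, every policy with at most $K^{1-\eta}$ bits satisfies*

$$\sup\mathfrak R(n)\ge n/2\qquad\text{for every } n\le2^{K^{c_\eta}}.$$

*Proof:* See Appendix A.4.

A scheduler for these graphs can have room for polynomially many complete schedules and still fail to learn.

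## 8. Conclusion and Discussion

Under arbitrary constraints and adversarial rewards, the storage needed to learn in polynomially many rounds is $K$ up to polylogarithmic factors. With polynomially less storage, the learning time can be a power of the number of strategies.

Our results have two limitations. First, we have not determined the polylogarithmic factor in Corollary 5. Nor do we know whether the horizon in Theorem 4 can be raised to $(K/M)^{\Omega(N)}$, as in Theorem 7, by using larger families.

Second, our stochastic bound covers only black-box policies. With i.i.d. rewards and a known $F$, a policy can re-estimate any arm whenever it likes. An unconditional bound there appears to require superpolynomial time-space lower bounds for branching programs.

## Appendix

### A.1 Proof of Lemma 2

For $y\in\{0,1\}^K$, let $y-j$ be $y$ with entry $j$ set to zero. For $f:\{0,1\}^K\to[0,1]$, define its **smoothing** by $g(y)=\mathbf Ef(X)$, where $X$ is obtained from $y$ by changing each $1$ to $0$ independently with probability $\varepsilon$. We first bound the number of entries to which a smoothing is sensitive.

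**Lemma 9.** *Let $a,\gamma\in(0,1]$ and $g(y)\le a$. At most $12\ln(2/a)/(\varepsilon\gamma^2)$ indices $j$ satisfy $|g(y-j)-g(y)|>\gamma a$.*

*Proof:* Put $\tilde f=(f+a)/2$ and $\tilde g=(g+a)/2$, so that $a/2\le\tilde g(y)\le a$. Let $P$ be the law of $X$ and let $\nu=P\tilde f/\tilde g(y)$. Then $\mathrm{KL}(\nu\|P)\le\ln(2/a)$.

An index $j$ as in the statement has $y_j=1$, and

$$\nu(X_j=0)=\varepsilon\,\tilde g(y-j)/\tilde g(y).$$

This differs from $\varepsilon$ by more than $\varepsilon\gamma/2$. The standard bound $\mathrm{kl}((1\pm u)\varepsilon\,\|\,\varepsilon)\ge\varepsilon u^2/3$ for $0\le u\le1$ shows that the $j$th marginals have divergence at least $\varepsilon\gamma^2/12$. Since $P$ is a product measure, the marginal divergences sum to at most $\mathrm{KL}(\nu\|P)$. ∎

Fix the policy's tape and a round $t\le r^L$. Until Step 5 we work with the unconditioned process.

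**1. Rewriting the past in terms of blocks**

Let $H$ be the array whose rows are the $L+1$ vectors $X_v$ on the path from the root to leaf $t$. Its columns, one per arm, are i.i.d. Call an arm **good** if its column is all ones, **bad** if it is all zeros, and **mixed** otherwise. A bad arm has reward zero in round $t$. We have

$$\mathbf P(\text{bad})\ge s(1-q)^L\ge s/2,\qquad \mathbf P(\text{mixed})\le s+L\varepsilon\le1/100.\tag{1}$$

Let $v_1,\dots,v_m$ be the left siblings of the nodes on this path, in time order. Then $m<rL\le K$, and their subtrees divide the rounds before $t$ into $m$ blocks. Write $Y^k=Y_{v_k}$. Let $Z^k$ be the state after block $k$, with $Z^0$ the initial state. The strategy $S_t$ is a function of $Z^m$.

Given $H$, all entries of $Y^1,\dots,Y^m$ are independent. An entry $Y^k_i$ equals one with probability $1$ if $i$ is good, and with probability $q$ if $i$ is bad.

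Let $f_k^{z,z'}(x)$ be the probability that block $k$ takes state $z$ to state $z'$, given $X_{v_k}=x$. Write $g_k$ for the smoothing of $f_k^{Z^{k-1},Z^k}$. A **$k$-history** is a value $\chi$ of $(H,Y^1,Z^1,\dots,Y^k,Z^k)$ with positive probability. That probability is

$$\mathbf P(\chi)=\mathbf P(H)\prod_{l=1}^k\mathbf P(Y^l\mid H)\,g_l(Y^l).\tag{2}$$

By an $(m+1)$-history we mean an $m$-history.

**2. Exposed strategies**

Let $\gamma=1/(12drL)$. Define the sensitivity of block $k$ to arm $i$, and the set of sensitive arms, by

$$\sigma_{k,i}=1-\frac{g_k(Y^k-i)}{g_k(Y^k)},\qquad B_k=\{j:|\sigma_{k,j}|>\gamma\}.$$

Whenever $\sigma_{k,i}>0$, also define

$$D_{k,i}=B_k\cup\bigl\{j:\ |g_k(Y^k-i-j)-g_k(Y^k-i)|>\gamma\,g_k(Y^k)\bigr\}.$$

All these objects depend only on $(Z^{k-1},Y^k,Z^k)$.

An arm outside $D_{k,i}$ cannot reduce the sensitivity to $i$ by much. Suppose that $\sigma_{k,i}\ge2\gamma$ and $j\notin D_{k,i}$, and replace $Y^k$ by $Y^k-j$ while keeping the states fixed. The new sensitivity is

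$$1-\frac{g_k(Y^k-i-j)}{g_k(Y^k-j)}\ \ge\ 1-\frac{1-\sigma_{k,i}+\gamma}{1-\gamma}\ \ge\ \sigma_{k,i}-2\gamma.\tag{3}$$

For $0\le h\le2d$, put

$$\tau_h=2\gamma(2d+1-h),\qquad c_h=w(2d+1-h).$$

Then $2\gamma\le\tau_h\le1/(2rL)$ and $w\le c_h\le N/8$.

Let $S\in F$ have exactly $h\le2d$ bad arms. For $1\le k\le m$, say that $S$ is **exposed at $k$** if at least one of the following holds:

* (a) $|S\cap D_{k,i}|>w$ for some $i$ with $\sigma_{k,i}>0$.
* (b) More than $c_h$ arms $i\in S$ satisfy $\max_{l\le k}\sigma_{l,i}>\tau_h$.

Say that $S$ is exposed at $m+1$ if $S=S_t$. Exposure at $k$ is determined by the $k$-history.

Let $E_h(S)$ be the event that $S$ has exactly $h$ bad arms, has at most $N/4$ mixed arms, and is exposed at some $k\le m+1$. Put $\alpha_h=\sum_{S\in F}\mathbf P(E_h(S))$.

**3. Bounding $\alpha_{2d}$**

Call block $k$ atypical if $g_k(Y^k)<2^{-M}/|F|$. The state $Z^k$ has at most $2^M$ values, so this has probability at most $1/|F|$. Outcomes with an atypical block therefore contribute at most $m$ to $\alpha_{2d}$.

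Suppose all blocks are typical. Apply Lemma 9 with $a=g_k(Y^k)$, at the point $Y^k$ and at each point $Y^k-i$ with $\sigma_{k,i}>0$. Since $\ln(2/a)\le M+N$, we get $|B_k|\le b_0$ and $|D_{k,i}|\le2b_0$, where $b_0=12(M+N)/(\varepsilon\gamma^2)$. By (A1), $dL\le N/25600$, and so

$$rL\,b_0=17280\,(M+N)\,N r^3d^2L^4\le b.$$

Thus $\bigcup_kB_k$ and all the sets $D_{k,i}$ have size at most $b$. There are at most $mK+1$ of these sets. An exposed strategy other than $S_t$ has more than $w$ arms in one of them. By (A2),

$$\alpha_{2d}\le m+1+(mK+1)K^2\le2K^4.\tag{4}$$

**4. Comparing $\alpha_h$ with $\alpha_{h+1}$**

We show that an exposed strategy can be given one more bad arm, in many ways, without losing its exposure.

Fix $S\in F$ and $h<2d$. Call $(k,\chi)$ a **source** if $\chi$ is a $k$-history in which $S$ has $h$ bad arms, has at most $N/4$ mixed arms, and is *first* exposed at $k$. The sources partition $E_h(S)$.

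*Choosing an arm.* Fix a source, and let $I$ be the set of arms $i\in S$ with $\sigma_{l,i}>\tau_h$ for some $l<k$. Choose one such index $l(i)$ for each $i\in I$. Say that $j$ *threatens* $i$ if $j\in D_{l(i),i}$.

Since $S$ is not exposed before $k$, we have $|I|\le c_h\le N/8$, and each $i\in I$ is threatened by at most $w$ arms of $S$. Counting pairs shows that at most $N/8$ arms of $S$ threaten more than $w$ members of $I$.

Call $j\in S$ **switchable** if it is good, lies outside $I$, and threatens at most $w$ members of $I$. At least $3N/4-2d\ge N/2$ arms of $S$ are good. Hence at least $N/4$ are switchable.

*Switching it.* Let $j$ be switchable. Since $j$ is good, $Y^l_j=1$ throughout $\chi$. For $y\in\{0,1\}^{k-1}$, obtain $\chi^{j,y}$ from $\chi$ by making column $j$ of $H$ all zeros and setting $Y^l_j=y_l$ for each $l<k$. Leave everything else unchanged, including all the states and, if $k\le m$, the vector $Y^k$.

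Since $j\notin I$, we have $\sigma_{l,j}\le\tau_h\le1/(2rL)$ for $l<k$. Equations (1) and (2) give

$$\sum_y\frac{\mathbf P(\chi^{j,y})}{\mathbf P(\chi)}\ \ge\ \frac{\mathbf P(\text{bad})}{\mathbf P(\text{good})}\;q\prod_{l<k}\bigl[q+(1-q)(1-\sigma_{l,j})\bigr]\ \ge\ \frac{sq}{2}(1-\tau_h)^m\ \ge\ \frac{sq}{4}.\tag{5}$$

The separate factor $q$ pays for keeping $Y^k_j=1$. It is not needed when $k=m+1$.

*Exposure survives.* In $\chi^{j,y}$, the strategy $S$ has $h+1$ bad arms and the same mixed arms as before. We check that it is still exposed at $k$.

If $k=m+1$, or if (a) held at $k$, the data that determine this are unchanged. Suppose instead that (b) held. A counted arm outside $I$ has $\sigma_{k,i}>\tau_h$, and this sensitivity is unchanged. For each $i\in I$ not threatened by $j$, the sensitivity of block $l(i)$ remains above $\tau_h-2\gamma=\tau_{h+1}$, by (3). At most $w$ counted arms are lost, so more than $c_h-w=c_{h+1}$ remain.

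Thus every outcome that begins with $\chi^{j,y}$ lies in $E_{h+1}(S)\cap\{j\text{ is bad}\}$.

*No outcome is counted twice.* Fix $j$. Suppose an outcome begins with both $\chi^{j,y}$ and $\tilde\chi^{j,\tilde y}$, where $(k,\chi)$ and $(\tilde k,\tilde\chi)$ are sources and $k\le\tilde k$. In this outcome, reset column $j$ of $H$ and all entries $Y^l_j$ to one. The resulting sequence begins with both $\chi$ and $\tilde\chi$. Hence $S$ is exposed at $k$ in $\tilde\chi$. Since $\tilde k$ is the first exposure there, $k=\tilde k$. It follows that $\chi=\tilde\chi$ and $y=\tilde y$.

We may therefore sum (5) over all sources and switchable arms:

$$\frac N4\cdot\frac{sq}{4}\,\mathbf P(E_h(S))\ \le\ \sum_{j\in S}\mathbf P\bigl(E_{h+1}(S),\ j\text{ is bad}\bigr)\ =\ (h+1)\,\mathbf P(E_{h+1}(S)).$$

By (A1), $Nsq\ge64d$, while $h+1\le2d$. Summing over $S$ gives

$$\alpha_h\le\alpha_{h+1}/2\qquad(0\le h<2d).\tag{6}$$

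**5. Bounding the losses**

By (4) and (6),

$$\sum_{h\le d}\alpha_h\le2^{1-d}\cdot2K^4\le4/K.$$

By (1) and the Chernoff bound, a fixed strategy has more than $N/4$ mixed arms with probability at most $(4e/100)^{N/4}\le e^{-N/2}$. The probability that any member of $F$ does so is at most $e^{-N/4}\le1/K$, since $N\ge16d$.

The played strategy is exposed at $m+1$ by definition. Hence it has at most $d$ bad arms with probability at most $5/K$. This holds for every tape. Conditioning on the event in (A3) at most doubles the probability, which proves part 2.

For part 1, take the first member of $F$, in a fixed order, that has no zeros at the root. Given the root, each of its arms is zero at leaf $t$ with probability at most $L\varepsilon$. Its expected loss is at most $NL\varepsilon=1/10$. ∎

### A.2 Proof of Lemma 3

**1. Choosing the parameters**

Set

$$s=2^{-15}\eta,\quad r=\lfloor K^{\eta/10}\rfloor,\quad w=\Bigl\lceil\frac{4sN}{\ln r}\Bigr\rceil,\quad L=\Bigl\lfloor\frac{sN}{128d}\Bigr\rfloor,\quad Q=\Bigl\lfloor\frac KN\Bigr\rfloor.$$

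Taking $C$ large makes $N$ and $K$ large. It also ensures that $L\ge1$, $r\ge K^{\eta/20}$ and $2d+1\le16\ln K$. Then

$$(2d+1)w\le1280\cdot2^{-15}N+16\ln K\le N/8,$$

$$L\ln r\ge\frac{sN}{256d}\cdot\frac{\eta\ln K}{20}\ge c\eta^2N.$$

Moreover, since $N\le K^{\eta/20}$,

$$rb\le2K^{1-0.6\eta}N^5\le K/(2N)\le Q.$$

Form $N$ disjoint groups of $Q$ arms. A **transversal** takes one arm from each group. Let $F$ consist of $J=\lceil e^{3sN}\rceil$ independent uniform transversals. Since $J\le e^{4sN}$, both (A1) and $|F|\le e^{\eta N}$ hold.

**2. Verifying (A2)**

Fix $B$ with $|B|\le b$. A union bound over $w$-subsets of $B$ shows that a uniform transversal has more than $w$ arms in $B$ with probability at most $(b/Q)^w\le r^{-w}\le1/J$. The probability that at least $K^2$ of the $J$ transversals do so is at most $1/(K^2)!$. There are at most $2^K$ choices of $B$, so (A2) fails with probability at most $1/4$.

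**3. Verifying (A3)**

Since $sQ\ge N^5$, the root has at most $2sQ$ zeros in every group, except with probability at most $Ne^{-sQ/3}\le1/16$. For such a root, the probability that all $J$ transversals contain a zero is at most

$$\exp\bigl(-J(1-2s)^N\bigr)\le\exp\bigl(-e^{sN/2}\bigr)\le1/16.$$

By Markov's inequality, (A3) fails with probability at most $1/4$ over the choice of $F$. Hence some $F$ satisfies all three assumptions. ∎

### A.3 Proof of Lemma 6

Put $z=(K/M)^{1/(80\beta^2)}$. Choosing $c_\beta$ small makes $z$ as large as we wish. Set

$$Q=\lfloor K/N\rfloor,\quad p=z^{-8\beta},\quad\rho=(p^2Q)^{-N},\quad T=\lfloor z^{N/8}\rfloor,\quad R=\lceil T/\rho\rceil.$$

Then $Q\ge\frac12z^{80\beta^2}\log_2K$, $\rho\le1$ and $p^{2N}Q^N\le TR\le Q^N$.

Form $N$ groups of $Q$ arms. Put each arm in $A$ with probability $p$, and each transversal in $F$ with probability $\rho$, all independently. Call a transversal **rich** if it has at least $N/(2\beta)$ arms in $A$. Fix the tape. It suffices to consider $T$ calls, provided $c_\beta\le1/(640\beta^2)$.

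**1. No possible query favors rich transversals**

Fix a family $G$ of $TR$ transversals, and let $\phi$ be the fraction of them that are rich. Draw $k=\lceil p^{9\beta}Q\rceil$ independent uniform members of $G$. Consider one draw, and condition on the earlier draws and on the part of $A$ in their union $U$.

The set $U$ has fewer than $p^{9\beta}Q$ arms in each group. If the new draw is rich, it has at least $N/(4\beta)$ arms in $U$, or at least that many in $A\setminus U$. Its conditional probability of being rich is therefore at most

$$p^{-2N}2^N(p^{9\beta})^{N/(4\beta)}+2^Np^{N/(4\beta)}\le2^{N+1}z^{-2N}\le z^{-N}.$$

Hence $\mathbf E\phi^k\le z^{-Nk}$. Since $Nk\ge z^{-72\beta^2}K/2\ge4M$, Markov's inequality gives $\mathbf P(\phi>z^{-N/2})\le z^{-2M}$.

The policy can submit at most $T2^M$ different weight vectors, and this list does not depend on $A$ or $F$. For each vector, let $G$ consist of the first $TR$ transversals in the oracle's order. Except with probability at most $T2^Mz^{-2M}\le1/z$, all these families have $\phi\le z^{-N/2}$.

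**2. No answer is rich**

Fix such an $A$, and reveal $F$ only as needed. On each call, scan the transversals in the oracle's order until reaching a member of $F$.

The probability that some call reveals $R$ new non-members is at most $T(1-\rho)^R\le Te^{-T}$. Otherwise at most $TR$ transversals are ever revealed, so every scan stays inside its family $G$.

Given the past, each unrevealed transversal belongs to $F$ with probability $\rho$. The probability that any call reveals a rich member inside its family $G$ is thus at most

$$T\cdot\rho\,TR\,z^{-N/2}\le2T^3z^{-N/2}\le2z^{-N/8}.$$

**3. A perfect strategy exists**

Every group has at least $pQ/2$ arms in $A$, except with probability at most $Ne^{-pQ/8}$. In that case $F$ has a member inside $A$, except with probability at most $\exp(-\rho(pQ/2)^N)=\exp(-(2p)^{-N})$.

All these failure probabilities tend to zero as $z\to\infty$, uniformly in the other parameters. For small $c_\beta$ their sum is at most $1/(4\beta)$. ∎

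### A.4 Proof of Theorem 8

A function $E(x,y)$ is a **$(k,\theta)$-extractor** if its output is within total variation distance $\theta$ of uniform whenever $x$ has min-entropy at least $k$ and the seed $y$ is independent and uniform. We use the following case of Guruswami et al. (2009, Theorem 1.5). For all $k\le\Lambda$ and $\theta>0$, there is a polynomial-time computable $(k,\theta)$-extractor with $\Lambda$ input bits, $O(\log(\Lambda/\theta))$ seed bits and at least $k/2$ output bits.

**1. An explicit family**

Let $Q$ be a large power of two. Put $\Lambda=\lceil Q^a\rceil$ and $\theta=\Lambda^{-2}$, where $a>0$ is sufficiently small in terms of $\eta$. After truncating the output and padding the seed, we have a $(2\log_2Q,\theta)$-extractor

$$E:\{0,1\}^\Lambda\times[N]\to[Q],\qquad\Lambda^2\le N\le\Lambda^{O(1)}.$$

Take the $K_0=NQ$ arms $[N]\times[Q]$. Let $F$ consist of the sets $S_x=\{(y,E(x,y)):y\in[N]\}$. We apply Lemma 2 with $K_0$ arms and

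$$r=2,\qquad L=\lfloor\sqrt\Lambda\rfloor,\qquad s=\Lambda/(4N),\qquad w=\lceil2\theta N\rceil\le3N/\Lambda^2.$$

Since $d=O(\log Q)$, assumption (A1) holds for large $Q$.

Let $B$ be a set of at most $\theta Q$ arms. Fewer than $Q^2$ strings $x$ satisfy $|S_x\cap B|>w$. Otherwise, for $x$ uniform among these strings, the extractor's output would fall in the projection of $B$ onto $[Q]$ with probability above $2\theta$. That projection has density at most $\theta$, which contradicts the extractor property. So (A2) holds provided $b\le\theta Q$.

For (A3), let $U$ count the strings $x$ for which $S_x$ has no zeros at the root. Applying the preceding bound with $B=S_x$ gives

$$\frac{\mathbf EU^2}{(\mathbf EU)^2}=4^{-\Lambda}\sum_{x,x'}(1-s)^{-|S_x\cap S_{x'}|}\le e^{2sw}+Q^22^{-\Lambda}e^{\Lambda/2}\le2.$$

Hence $\mathbf P(U>0)\ge1/2$.

**2. The conflict graph**

Take a circuit of size $\Lambda^{O(1)}$, with gates of fan-in at most two, that maps $x$ to $(E(x,y))_{y\in[N]}$. Create the following groups of vertices:

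* For each input wire, one vertex for each of its two values.
* For each gate, one vertex for each assignment to its wires that is consistent with the gate.
* For each $y\in[N]$, one vertex for each of the $Q$ assignments to the wires carrying $E(x,y)$. These vertices are the arms $\{y\}\times[Q]$.

Join two vertices when they disagree on a wire. Each group is then a clique. Let $\kappa=\Lambda^{O(1)}$ be the number of groups. Independent sets have at most $\kappa$ vertices. Those with exactly $\kappa$ vertices describe the computation on some input $x$, and their arms form $S_x$.

The graph has $K$ vertices, where $Q\le K\le Q^{1+O(a)}$. For small $a$ we have $\kappa\le K^\eta$. Also, $M\le K^{1-\eta}$ implies $b\le Q^{1-\eta+O(a)}\le\theta Q$, as required.

**3. The regret**

Give the arms the conditioned rewards of Lemma 2, and give every other vertex reward one. A policy for the graph induces a policy for $F$ with the same storage. It plays $S_x$ when the graph policy plays the computation on $x$, and a fixed member of $F$ otherwise.

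In each round, either the graph policy selects fewer than $\kappa$ vertices, or it earns $\kappa$ minus the loss of the induced policy. By Lemma 2, it earns at most $\kappa-1$ with probability at least $1-10/K_0$. Some independent set determined by the root earns at least $\kappa-1/10$ per round in expectation.

The regret averaged over the process is therefore at least $n/2$ for every $n\le2^L$, and some fixed sequence does at least as badly. Finally, $L\ge K^{c_\eta}$ for a suitable $c_\eta>0$. ∎
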